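\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for proximal-gradient dynamics\\ with hidden acceleration and Hessian driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved, under a Kurdyka-\L{}ojasiewicz assumption, that the bounded trajectories of
\[
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
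\dot y(t)+ax(t)+by(t)=0
\end{array}\right.
\]
have finite length and that $x(t)$ tends to a critical point of $f+\Phi$. Here $f$ is convex and possibly nonsmooth, and $\Phi$ is smooth and possibly nonconvex. We give a short and elementary proof of this theorem. The values of $f$ along the trajectory are averaged in time instead of being differentiated, which yields a continuously differentiable Lyapunov function. The proof works for all $a,b,\gamma>0$, so the restrictions on the parameters in the original theorem can be dropped. It also gives the convergence rates.

\section{Introduction}

We first recall the origin of the system and what is known about it.

Alvarez, Attouch, Bolte and Redont \cite{aabr} showed that the inertial equation with Hessian driven damping
\[
\ddot x(t)+\lambda\dot x(t)+\gamma\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0
\]
can be rewritten, with the help of a second unknown $y$, as a first order system involving only $\nabla\Phi$. For convex constrained problems they combined this system with the gradient-projection flow (on the latter see \cite{bolte}). Bo\c{t} and Csetnek \cite{bc} replaced the projection by a proximal operator. They thus attached to the problem
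\[
\inf_{u\in\R^n}F(u),\qquad F:=f+\Phi,
\]
the dynamical system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0,\\
x(0)=x_0,\quad y(0)=y_0.
\end{array}\right.
\end{equation}
Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $\Phi:\R^n\to\R$ has an $L$-Lipschitz gradient, $a,b,\gamma>0$, and $x_0,y_0\in\R^n$ are arbitrary.

The main result of \cite{bc}, Theorem 11, assumes that $F$ is bounded from below, that
\begin{equation}\label{param}
\begin{aligned}
2\gamma L(|1-a|+\gamma L)+|1-a|+\gamma L+b\gamma L&<1,\\
ab+\tfrac a2\big(1+|1-a|+\gamma L+b\gamma L\big)&<b,
\end{aligned}
\end{equation}
and that
\begin{equation}\label{H}
H(u,v,w)=F(u)+\frac1{2\gamma}\|u-v\|^2+\frac1{2\gamma a}\|av+bw\|^2
\end{equation}
is a Kurdyka-\L{}ojasiewicz (KL) function.\footnote{We use the numbering of the preprint of October 2016. There the KL assumption on $H$ is announced in the abstract and used in the proof, but left out of the displayed statement of Theorem 11. We read the theorem with this assumption.} It concludes that, whenever $x$ is bounded, the curve $(x,y)$ has finite length and $x(t)$ converges to a critical point of $F$.

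The proof in \cite{bc} differentiates $H(\dot x+x,x,y)$. This requires the existence of $\ddot x$ almost everywhere and Br\'ezis's chain rule for convex functions, and \eqref{param} serves to absorb the terms containing $\ddot x$. The proof continues with two quasi-Fej\'er lemmas, a study of the limit set, and a KL inequality that is uniform on this set. The same scheme is used for related systems in \cite{bc-fb,bcl,bk}; see also the survey \cite{csetnek}. We know of no other proof of the theorem.

Our proof needs none of these tools. It has two steps.
\begin{enumerate}
\item[(1)] We replace $f(\dot x+x)$ by a solution $r$ of the scalar equation $\dot r+r=f(\dot x+x)$. By the subgradient inequality, the $C^1$ function $E=r+\Phi(x)+\frac1{2\gamma a}\|\dot y\|^2$ is nonincreasing, whatever the parameters.
\item[(2)] The difference between $E$ and $F(\dot x+x)$ is at most a multiple of $|\dot E|$. This lets us run \L{}ojasiewicz's length argument \cite{loj} on $E$, using the KL property of $F$ at one point.
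\end{enumerate}
Neither \eqref{param} nor a lower bound on $F$ is used. The result is Theorem~\ref{main}, and the statement of \cite{bc} is recovered in Corollary~\ref{cor}.

Both steps have precedents. For $f=0$, energies made of $\Phi(x)$ and a multiple of $\|ax+by\|^2$ are classical \cite{abr}. The work closest to the first step is that of Gokhale, Davydov and Bullo \cite{gdb}. They show that $F(x(t))$ is nonincreasing, for every $\gamma>0$, along the proximal-gradient flow without the term $ax+by$. They also observe that $F(x(t))$ may be infinite for all $t$ if $x_0\notin\dom f$; the function $r$ avoids this obstacle. It is a continuous analogue of the averaged reference values of Zhang and Hager \cite{zh}, and the inequality we prove for it is of the kind that underlies the Zames--Falb multipliers \cite{zf}. The second step has discrete relatives in the KL analysis of Zhang--Hager methods \cite{qtpq,kl}, where one also works with the square root of the decrease and distinguishes two cases by comparing the objective with its average. KL arguments in which the decreasing quantity only approximates the KL function also appear in \cite{bopr,xlp}. No result of these papers is used in our proofs.

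\section{Preliminaries}

We write $\partial$ for the limiting subdifferential and $\crit F=\{u\in\R^n:0\in\partial F(u)\}$. It is applied only to sums of a proper, convex, lower semicontinuous function and a $C^1$ function. For such a sum it equals the convex subdifferential of the first term plus the gradient of the second \cite[Proposition 8.12 and Exercise 8.8(c)]{rw}. In particular, $\partial F=\partial f+\nabla\Phi$.

The point $\prox_{\gamma f}(u)$ is the minimizer of $f+\frac1{2\gamma}\|\cdot-u\|^2$. The map $\prox_{\gamma f}$ is $1$-Lipschitz and (see \cite{bauschke})
\begin{equation}\label{prox}
p=\prox_{\gamma f}(u)\iff u-p\in\gamma\partial f(p).
\end{equation}
Since $\nabla\Phi$ is $L$-Lipschitz, we have the Taylor bound
\begin{equation}\label{taylor}
|\Phi(u+v)-\Phi(u)-\langle\nabla\Phi(u),v\rangle|\le\tfrac L2\|v\|^2\qquad\forall u,v\in\R^n.
\end{equation}

\begin{definition}[KL property, see \cite{bst}]\label{KL}
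A proper and lower semicontinuous function $G:\R^m\to\R\cup\{+\infty\}$ has the \emph{KL property} at a point $\ol u$ with $\partial G(\ol u)\ne\emptyset$ if
\[
\varphi'\big(G(u)-G(\ol u)\big)\dist\big(0,\partial G(u)\big)\ge1
\quad\text{whenever } u\in U\text{ and }0<G(u)-G(\ol u)<\eta,
\]
for some neighborhood $U$ of $\ol u$, some $\eta>0$ and some continuous concave $\varphi:[0,\eta)\to[0,+\infty)$ that vanishes at $0$ and is $C^1$ with $\varphi'>0$ on $(0,\eta)$. It is a \emph{KL function} if this holds at every such $\ol u$.
\end{definition}

\section{Asymptotic analysis}

System \eqref{sys} expresses $(\dot x,\dot y)$ as a globally Lipschitz function of $(x,y)$. It therefore has a unique solution on $[0,+\infty)$, with $x$ of class $C^1$ and $y$ of class $C^2$. We fix this solution and often omit the argument $t$.

Replacing $(f,\Phi,L,\gamma)$ by $(\gamma f,\gamma\Phi,\gamma L,1)$ changes neither the system nor $\crit F$, and only rescales $\varphi$ and $\eta$ in Definition~\ref{KL}. \emph{In the lemmas and in all computations we therefore take $\gamma=1$.} Put
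\begin{equation}\label{zxi}
z:=x+\dot x,\qquad \xi:=\dot y-\dot x-\nabla\Phi(x).
\end{equation}
Then $z=\prox_f[x-\nabla\Phi(x)+\dot y]$, so \eqref{prox} gives $\xi(t)\in\partial f(z(t))$ for every $t\ge0$.

If $x$ is bounded, then so is $y(t)=e^{-bt}y_0-a\int_0^te^{-b(t-s)}x(s)\,ds$. In that case $\dot x,\dot y,z$ and $\xi$ are bounded as well, being continuous functions of $(x,y)$.

\subsection{Convergence of the trajectories}

The equation $\dot x+x=z$ says that $x$ is a weighted average of $x_0$ and the past values of $z$. We form the same average of $f(z)$.

\begin{lemma}\label{average}
Suppose that $x$ is bounded. Then there is a bounded $C^1$ function $r:[0,+\infty)\to\R$ such that
\[
\dot r+r=f(z)\qquad\text{and}\qquad \dot r\le\langle\xi,\dot x\rangle .
\]
\end{lemma}

\begin{proof}
For each $s\ge0$, the affine function $\ell_s(u):=f(z(s))+\langle\xi(s),u-z(s)\rangle$ lies below $f$. The inequalities $\ell_s(z(t))\le f(z(t))$ and $\ell_t(z(s))\le f(z(s))$ give
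\[
|f(z(t))-f(z(s))|\le\max\{\|\xi(s)\|,\|\xi(t)\|\}\,\|z(t)-z(s)\| .
\]
Hence $f\circ z$ is continuous and bounded, and $r_0:=\sup_{s\ge0}\ell_s(x_0)$ is finite. The solution of $\dot r+r=f(z)$, $r(0)=r_0$, is thus bounded and of class $C^1$. For fixed $s$, since $\ell_s$ is affine,
\begin{equation}\label{jensen}
\frac d{dt}\Big[e^t\big(r(t)-\ell_s(x(t))\big)\Big]=e^t\big(f(z(t))-\ell_s(z(t))\big)\ge0 .
\end{equation}
The bracket is nonnegative at $t=0$, so $r(t)\ge\ell_s(x(t))$ for all $s,t\ge0$. For $s=t$ this reads $r\ge f(z)-\langle\xi,\dot x\rangle$, that is, $\dot r\le\langle\xi,\dot x\rangle$.
\end{proof}

\begin{lemma}\label{energy}
Suppose that $x$ is bounded. With $r$ as in Lemma~\ref{average}, consider the bounded $C^1$ function
\[
E:=r+\Phi(x)+\frac1{2a}\|\dot y\|^2,\qquad\text{and put}\qquad h:=|\dot E|^{1/2}.
\]
Then:
\begin{enumerate}
\item[(a)] $-\dot E=h^2\ge\|\dot x\|^2+\frac ba\|\dot y\|^2$;
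\item[(b)] there is a constant $K\ge1$ such that $|E-F(z)|\le Kh^2$ and $\dist(0,\partial F(z))\le Kh$;
\item[(c)] there are $\ol x\in\crit F$ and $t_k\to+\infty$ such that $x(t_k)\to\ol x$ and $\lim_{t\to+\infty}E(t)=F(\ol x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\ddot y=-a\dot x-b\dot y$, we have
\begin{equation}\label{dE}
\dot E=\dot r+\langle\nabla\Phi(x)-\dot y,\dot x\rangle-\tfrac ba\|\dot y\|^2 .
\end{equation}
Now use $\dot r\le\langle\xi,\dot x\rangle$ and $\xi+\nabla\Phi(x)-\dot y=-\dot x$.

(b) From \eqref{dE} and $\dot r+r=f(z)$ we get
\[
E+\dot E-F(z)=\big[\Phi(x)+\langle\nabla\Phi(x),\dot x\rangle-\Phi(x+\dot x)\big]-\langle\dot y,\dot x\rangle+\tfrac{1-2b}{2a}\|\dot y\|^2 .
\]
By \eqref{taylor} and (a), each of the three terms on the right is at most a constant times $h^2$ in absolute value. As $\dot E=-h^2$, the first estimate follows. The second follows from (a), because $\partial F(z)$ contains the vector $\xi+\nabla\Phi(z)$, whose norm is at most $\|\dot y\|+(1+L)\|\dot x\|$.

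(c) The function $E$ is nonincreasing and bounded, so it has a finite limit $E_\infty$ and $h^2$ is integrable. Choose $t_k\to+\infty$ such that $h(t_k)\to0$ and $x(t_k)$ converges to some $\ol x$. By (a), (b) and \eqref{zxi},
\[
z(t_k)\to\ol x,\qquad \xi(t_k)\to-\nabla\Phi(\ol x),\qquad F(z(t_k))\to E_\infty .
\]
Passing to the limit in $f(u)\ge f(z(t_k))+\langle\xi(t_k),u-z(t_k)\rangle$ gives
\[
f(u)\ge E_\infty-\Phi(\ol x)-\langle\nabla\Phi(\ol x),u-\ol x\rangle\qquad\forall u\in\R^n .
\]
For $u=\ol x$ we obtain $F(\ol x)\ge E_\infty$, while $F(\ol x)\le E_\infty$ by lower semicontinuity. Thus $F(\ol x)=E_\infty$, and the last display says that $-\nabla\Phi(\ol x)\in\partial f(\ol x)$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
Let $a,b,\gamma>0$ and $x_0,y_0\in\R^n$ be arbitrary, and let $(x,y)$ solve \eqref{sys}. Suppose that $x$ is bounded and that $F=f+\Phi$ has the KL property at each of its critical points. Then:
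\begin{enumerate}
\item[(a)] $\dot x$, $\dot y$ and $ax+by$ belong to $L^1([0,+\infty);\R^n)$ and tend to $0$ as $t\to+\infty$;
\item[(b)] $x(t)\to\ol x$ and $y(t)\to-\frac ab\ol x$ as $t\to+\infty$, for some $\ol x\in\crit F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E,h,K,\ol x$ and $(t_k)$ from Lemma~\ref{energy}. It suffices to show that $h$ is integrable. Indeed, $\dot x$ and $\dot y=-(ax+by)$ are then integrable by Lemma~\ref{energy}(a), so $x$ and $y$ converge, the former necessarily to $\ol x$. As continuous functions of $(x,y)$, the derivatives $\dot x$ and $\dot y$ converge too, and integrability forces their limits to be $0$. In particular $y(t)\to-\frac ab\ol x$.

Adding a constant to $\Phi$, we may assume that $F(\ol x)=0$, so that $E$ decreases to $0$. If $E$ vanishes at some time, then $h=0$ from that time on and we are done. Assume therefore that $E>0$ everywhere.

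Let $U,\eta,\varphi$ be given by the KL property of $F$ at $\ol x$. Choose $\delta\in(0,1)$ such that $2\delta^2<\eta$ and $U$ contains the ball of radius $2\delta$ around $\ol x$. Set
\[
\psi(s):=2K\varphi(s/2)+2\sqrt{2Ks},\qquad\text{so that}\qquad \psi'(s)=K\varphi'(s/2)+\sqrt{2K/s}.
\]
We claim that
\begin{equation}\label{key}
\psi'(E)\,h\ge1\qquad\text{at every time at which }\|x-\ol x\|<\delta\text{ and }E<\delta^2 .
\end{equation}
If $2Kh^2\ge E$, the second term of $\psi'$ gives the claim. If $2Kh^2<E$, then Lemma~\ref{energy} yields $E/2<F(z)<3E/2<\eta$ and $\|z-\ol x\|<\delta+h<2\delta$. So the KL inequality applies at $z$. As $\varphi'$ is nonincreasing,
\[
1\le\varphi'(F(z))\dist(0,\partial F(z))\le K\varphi'(E/2)\,h,
\]
and the first term of $\psi'$ gives the claim.

At the times described in \eqref{key} we thus have
\begin{equation}\label{length}
\|\dot x\|\le h\le\psi'(E)\,h^2=-\frac d{dt}\psi(E).
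\end{equation}
Take $T=t_k$ with $k$ so large that $E(T)<\delta^2$ and $\|x(T)-\ol x\|+\psi(E(T))<\delta$. If there were a first time $t>T$ with $\|x(t)-\ol x\|=\delta$, integrating \eqref{length} over $[T,t)$ would give
\[
\|x(t)-\ol x\|\le\|x(T)-\ol x\|+\psi(E(T))<\delta,
\]
a contradiction. Hence the inequalities \eqref{key} and \eqref{length} hold on all of $[T,+\infty)$, and
\begin{equation}\label{tail}
\int_t^{+\infty}h(s)\,ds\le\psi(E(t))\qquad\forall t\ge T.
\end{equation}
So $h$ is integrable.
\end{proof}

The next statement contains Theorem 11 and Corollary 12 of \cite{bc}.

\begin{corollary}\label{cor}
Let $a,b,\gamma>0$, let $(x,y)$ solve \eqref{sys}, and suppose that $x$ is bounded. If the function $H$ in \eqref{H} is a KL function, or if $f+\Phi$ is semi-algebraic, then statements (a) and (b) of Theorem~\ref{main} hold.
\end{corollary}

\begin{proof}
The quadratic terms of $H$ and their gradients vanish at the points $j(u):=(u,u,-\frac abu)$. Therefore
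\begin{equation}\label{restrict}
H(j(u))=F(u),\qquad \partial H(j(u))=\partial F(u)\times\{0\}\times\{0\}\qquad\forall u\in\R^n .
\end{equation}
Since $j$ is continuous, the KL property of $H$ at $j(\ol u)$ gives that of $F$ at $\ol u$, with the same $\varphi$. For the second case, every proper, lower semicontinuous, semi-algebraic function is a KL function (see \cite{bst}). So Theorem~\ref{main} applies in both cases.
\end{proof}

\subsection{Convergence rates}

When $\varphi$ is a power function, the rates can be read off from \eqref{key} and \eqref{tail}.

\begin{definition}
The function $F$ has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ at $\ol x$ if Definition~\ref{KL} holds at $\ol x$ with $\varphi(s)=Cs^{1-\theta}$ for some $C>0$.
\end{definition}

\begin{theorem}\label{rates}
In the setting of Theorem~\ref{main}, suppose that $F$ has \L{}ojasiewicz exponent $\theta$ at the limit $\ol x$, and put $d(t):=\|x(t)-\ol x\|+\|y(t)+\frac ab\ol x\|$. Then, as $t\to+\infty$:
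\begin{enumerate}
\item[(a)] if $\theta\le\frac12$, then $d(t)=O(e^{-\kappa t})$ for some $\kappa>0$;
\item[(b)] if $\theta>\frac12$, then $d(t)=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the proof of Theorem~\ref{main} with $\varphi(s)=Cs^{1-\theta}$. If $E$ vanishes at some time, the trajectory is eventually constant, so assume that $E>0$. Let $\mu:=\max\{\theta,\frac12\}$. There is $c>0$ such that $\psi(s)\le cs^{1-\mu}$ and $\psi'(s)\le cs^{-\mu}$ for $0<s<\delta^2$. By Lemma~\ref{energy}(a), \eqref{tail} and \eqref{key}, on $[T,+\infty)$ we have
\[
d\le c\big(1+\sqrt{a/b}\,\big)E^{1-\mu}\qquad\text{and}\qquad \dot E=-h^2\le-c^{-2}E^{2\mu}.
\]
If $\mu=\frac12$, the second inequality gives $E(t)\le E(T)e^{-(t-T)/c^2}$. If $\mu=\theta>\frac12$, it gives $\frac d{dt}E^{1-2\theta}\ge(2\theta-1)c^{-2}$, so that $E(t)=O(t^{-1/(2\theta-1)})$. Inserting these bounds into the first inequality proves (a) and (b).
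\end{proof}

\begin{remark}
Theorem 13 of \cite{bc} is stated in terms of an exponent $\theta$ for $H$, meaning that
\[
|H(p)-H(j(\ol x))|^\theta\le C\|\zeta\|\qquad\text{for all $p$ near $j(\ol x)$ and all }\zeta\in\partial H(p).
\]
By \eqref{restrict}, such a $\theta$ is a \L{}ojasiewicz exponent of $F$ at $\ol x$. Theorem~\ref{rates} therefore gives the rates of \cite{bc} for $\theta\ge\frac12$. The remaining case there, convergence in finite time for $\theta<\frac12$, is vacuous. Indeed, at $p=j(\ol x)+(0,0,w)$ we have $H(p)-H(j(\ol x))=\frac{b^2}{2\gamma a}\|w\|^2$ and $\big(0,\frac b\gamma w,\frac{b^2}{\gamma a}w\big)\in\partial H(p)$, and letting $w\to0$ forces $\theta\ge\frac12$.
\end{remark}

\end{document}
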